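# Performative Privacy under Composition: When Less Noise Keeps More Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative privacy, users detected by a membership inference attack may leave, while the others recruit. Mukherjee, Cyffers and Chevaleyre gave a noise level that sustains such a population against an attack that forgets its evidence after each round. We determine how much of this guarantee survives when the evidence accumulates. We study mean estimation from fresh isotropic Gaussian records, in the limit where the dimension $d$ and the initial population $N_0$ grow proportionally. A policy with noise level at most $\gamma$ is measured by the largest load $d/(\gamma^2N_0)$ at which the population grows. Fix the departure probability, and let first the recruitment probability $r$ and then the tolerance $\tau$ tend to zero. A fixed privacy budget has critical load $(4/\pi+o(1))\,r\tau^2\ln(1/\tau)$. The best deterministic schedule of budgets reaches order $r\tau$, by adding *less* noise in the first round. An extra release about newcomers reaches order $r$, and for $\gamma\le1/2$ no adaptive mechanism improves on this order.

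## 1 Introduction

A platform that leaks its users' data may lose those users, and with them its future accuracy. Mukherjee, Cyffers and Chevaleyre (2026) turned this observation into a model. At each round, the platform publishes a noisy mean, and a user is leaked when the log-likelihood ratio in favor of her participation exceeds a tolerance $\tau$. A leaked user leaves with probability $q$. Any other user brings in a new one with probability $r$.

Their Theorem 2 shows that a modest amount of noise is enough. Write $\nu=d/(\gamma^2N_0)$ for the *load*, so that a larger sustainable load means less noise or fewer initial users. For fixed $q$, small $r$ and a clipping radius of order $\sqrt d$, their threshold guarantees nonnegative expected growth up to loads of order $\tau^2/\ln(1/r)$. In their model, more noise always reduces leakage, and a single noise level serves for all rounds.

The attack behind this guarantee has no memory, although an attacker who sees several releases can add up their evidence. The same authors name composition over time and time-varying budgets as directions for future work. We change one rule of their Gaussian model: a user is leaked when her *accumulated* log-likelihood ratio exceeds $\tau$.

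Our contributions concern isotropic Gaussian records and a fixed $q$. Growth and collapse refer to the high-dimensional limit of Section 3.1.

- **Fixed budgets.** We find a sharp threshold at load $\frac4\pi r\tau^2\ln\frac1\tau$, as $r\to0$ and then $\tau\to0$ (Section 3.3).
- **Time-varying budgets.** For $r$ small compared with $\tau$, the best deterministic schedule sustains a load of order exactly $r\tau$. In particular, a platform that collapses can be saved by lowering the noise of one release (Section 3.4).
- **Arbitrary mechanisms.** For $\gamma\le1/2$ and small $r$, the largest sustainable load has order exactly $r$, uniformly in $\tau\le1$. Thus no mechanism keeps the logarithmic dependence on $r$ of the memoryless guarantee (Section 4).

## 2 Related work

**Privacy and participation.** The closest work is Mukherjee et al. (2026), from which we take the mechanism, the leave-one-out statistic and the population rule. Their model belongs to performative prediction (Perdomo et al., 2020) and is related to retention dynamics (Hashimoto et al., 2018). We know of no earlier population thresholds for accumulated leakage.

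**Composition and membership inference.** Gaussian privacy losses add up to a Gaussian loss (Dong et al., 2022), and Whitehouse et al. (2022) analyze privacy loss through Brownian boundary crossings. Michel et al. (2026) study attacks on sequences of releases. Feldman and Zrnic (2021) track composition user by user, and Biccari and Song (2026) allocate a budget across training steps. These works do not model recruitment driven by leakage. It is known that tail bounds on the privacy loss are not preserved by post-processing (Meiser, 2018). Our constructions exploit this fact over time.

**Techniques.** Our one-round lower bound is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015) written in Hellinger distance. The bound for schedules uses the recursion of Lindley (1952). The logarithm in the fixed-budget threshold resembles the one in the semilinear heat equation at its critical exponent (Fujita, 1966; Hayakawa, 1973), although we use no result from that theory.

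## 3 Mean estimation with accumulated leakage

### 3.1 Setting

Throughout, $q,r,\tau\in(0,1]$, and $c,C$ denote positive universal constants. Round $t$ has $N_t$ users, with $N_1=N_0$. In each round, every user draws a fresh record $z_i\sim\mathcal N(\mu,I_d)$. We do not clip. With $\bar z$ the empirical mean, the platform releases
$$o_t=\bar z+\frac{\gamma_t}{\sqrt{N_t}}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).$$
Removing user $i$ while holding the noise covariance fixed gives the log-likelihood ratio
$$\Lambda_{i,t}=\langle v_i,\xi_t\rangle+\tfrac12\|v_i\|^2,\qquad v_i=\frac{\sqrt{N_t}\,(z_i-\bar z)}{(N_t-1)\gamma_t}\sim\mathcal N\Big(0,\frac{I_d}{(N_t-1)\gamma_t^2}\Big).\tag{1}$$

**Population evolution.** The *score* $S_{i,t}$ is the sum of the $\Lambda_{i,s}$ over the rounds $s\le t$ in which user $i$ took part. If $S_{i,t}>\tau$, she is leaked in round $t$ and leaves with probability $q$. Otherwise she stays and, with probability $r$, recruits a user who starts the next round with score $0$. All coins are independent. The process stops when $N_t\le1$.

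**Growth and collapse.** Fix $\gamma>0$. A *schedule* is a deterministic sequence with $0<\gamma_t\le\gamma$. The *fixed budget* is the schedule $\gamma_t\equiv\gamma$. Holding the schedule and $q,r,\tau$ fixed, let
$$d,N_0\to\infty,\qquad \frac{d}{\gamma^2N_0}\to\nu\in(0,\infty).$$
The schedule *grows at load $\nu$* if $\Pr(N_t\to\infty)$ tends to $1$. It *collapses* if the probability that the process stops tends to $1$.

### 3.2 The High-Dimensional Limit

Let $X$ be a Brownian motion started at $0$, with drift $1/2$ and unit variance. In the limit, scores behave like increments of $X$ read on a clock that runs faster when the population is smaller. If $n_t$ is the limit of $N_t/N_0$, the clock is
$$u_0=0,\qquad u_t-u_{t-1}=m_t^2\triangleq\frac{\nu\gamma^2}{\gamma_t^2\,n_t}.\tag{2}$$
To represent departures, mark each round independently with probability $q$, and put
$$G(s,t)\triangleq\Pr\big(X(u_j)-X(u_s)\le\tau\text{ for every marked }j\in(s,t]\big).$$
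Let $b_s$ be the mass recruited in round $s$, with $b_0=1$ for the initial users. Let $\tilde n_t$ be the unleaked mass in round $t$. It equals $\sum_{s<t}b_sG(s,t)$, computed with round $t$ forced to be marked. The recursion is
$$n_{t+1}=\sum_{s=0}^tb_sG(s,t),\qquad b_t=r\tilde n_t.\tag{3}$$
With $F(u)\triangleq\Pr(\max_{[0,u]}X\le\tau)$, we have
$$\sum_{s<t}b_sF(u_t-u_s)\le\tilde n_t\le\min(n_t,n_{t+1}).\tag{4}$$

**Lemma 1 (From the Limit to the Random Population).** *For every schedule:*

*(a) For each $t$, $N_t/N_0\to n_t$ in probability, and the number recruited in round $t$, divided by $N_0$, tends to $b_t$ in probability.*

*(b) If $n_t\to0$, the schedule collapses.*

*(c) If $b_t\to\infty$ and $\gamma_t=\gamma$ for all large $t$, the schedule grows.*

The results of this section are proved in Appendix A.

### 3.3 The Fixed Budget Case

**Theorem 1 (Threshold for a Fixed Budget).** *Fix $q$ and $\varepsilon\in(0,1)$, and let*
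$$\nu_c\triangleq\frac4\pi\,r\,\tau^2\ln\frac1\tau .$$
*For every sufficiently small $\tau$, there is $r_0>0$ such that the following holds for all $r<r_0$. The fixed budget grows at every load $\nu\le(1-\varepsilon)\nu_c$ and collapses at every load $\nu\ge(1+\varepsilon)\nu_c$.*

The formula has a simple origin. For $\tau^2\ll u\ll1$, only a fraction $\tau\sqrt{2/(\pi u)}$ of a cohort survives until clock time $u$. Recruitment per unit of clock time is quadratic in the population, because a larger population also slows the clock. Integrating the squared survival fraction over this range gives $\frac4\pi\tau^2\ln\frac1\tau$.

### 3.4 The Time-Varying Budget Case

A schedule may only lower the noise below $\gamma$. This nevertheless helps, and lowering it once is optimal up to a factor depending on $q$.

**Theorem 2 (Threshold for Time-Varying Budgets).** *Let $r\le cq\tau$.*

*(a) If $\nu\le cr\tau$, the schedule with $\gamma_1=\gamma\sqrt\nu$ and $\gamma_t=\gamma$ for $t\ge2$ grows.*

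*(b) If $\nu\ge Cr\tau/q$, every schedule collapses.*

Since $\tau^2\ln(1/\tau)=o(\tau)$, Theorems 1 and 2 give the following example.

**Corollary 1 (Less Noise Can Prevent Collapse).** *Fix $q$, take $\tau$ and then $r$ small enough, and let $\nu=cr\tau$. The constant noise level $\gamma$ collapses, and so does every smaller constant level. Lowering the noise to $\gamma\sqrt\nu$ in the first round alone makes the population grow.*

**Remark 1 (Why a weak release helps).** A score that moves in small steps crosses the nearby level $\tau$ before reaching $-1$, except with probability of order $\tau$. One step of size $1$ sends a constant fraction of users directly below $-1$, and these users then stay for a long time. They gain no privacy in the sense of differential privacy, since the attacker sees a more informative release. The gain comes from users reacting to a threshold crossing.

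## 4 Arbitrary mechanisms

We now let the platform choose any mechanism $\mathcal M_t$ at each round, as a function of the whole past. Records are labeled by their users. The output contains an estimate $o_t$ and may contain anything else. For the dataset $Z_t$ of the round, define
$$\Lambda_{i,t}=\ln\frac{d\mathcal M_t(Z_t)}{d\mathcal M_t(Z_t\setminus\{z_i\})}\in(-\infty,\infty],$$
evaluated at the full output. Such a policy has *noise level at most $\gamma$* if
$$\mathbb E\big[\|o_t-\bar z\|^2\mid Z_t,\text{past}\big]\le\gamma^2d/N_t .\tag{5}$$
Every schedule satisfies (5). The noise may be biased or depend on the data, and nothing is required of $\mathcal M_t(Z_t\setminus\{z_i\})$.

**Theorem 3 (Lower Bound for Every Mechanism).** *Let $\gamma\le1/2$. For all $d$ and $N_0$, every policy with noise level at most $\gamma$ satisfies*
$$\Pr(N_t\ge2\text{ for all }t)\le C\,\frac rq\Big(1+\frac{\gamma^2N_0}{d}\Big).$$

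For $r\le cq$, growth therefore requires $\nu\le Cr/q$. The proof shows that, in expectation, a user can supply only $O(1/q)$ squared Hellinger distance during her whole stay, while each accurate release consumes a definite amount.

To attain this order, we give every cohort its own weak first release. A *welcome release* is a second, independent run of the Gaussian mechanism of Section 3.1, applied only to the $B_t$ users in their first round, with noise level $\sqrt{d/B_t}$. It is skipped if $B_t\le1$, and it plays no part in the estimate.

**Theorem 4 (Growth with Welcome Releases).** *If $\nu\le cr$, there is $T$ such that the fixed budget, accompanied by welcome releases in rounds $1,\dots,T$, grows at load $\nu$.*

Both theorems are proved in Appendix B.

**Remark 2 (Long-term utility).** Put $\lambda=\lim d/N_0$. The infinite-horizon version of the mean-field error of Mukherjee et al. is $\mathcal E=\sum_t(1+\gamma^2)\lambda/n_t$. Take $\tau$ and $r$ as in Theorem 1 with $\varepsilon=1/2$. The proof of that theorem gives $n_t\to0$ at loads above $2r\tau^2\ln(1/\tau)$, and $n_t\le(1+r)^{t-1}$ always holds. Hence every fixed budget has
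$$\mathcal E\ge\frac\lambda r\Big(1+\frac{\lambda}{2r\tau^2\ln(1/\tau)}\Big).$$
The proof of Theorem 4 gives $\sum_t1/n_t\le4/\nu$. Choosing $\gamma^2=\lambda/(cr)$ then yields $\mathcal E\le C\frac\lambda r(1+\frac\lambda r)$. For $\lambda\ge r$, welcome releases thus reduce this error by a factor of at least $c/(\tau^2\ln(1/\tau))$ relative to the best fixed budget.

## 5 Discussion and future work

When evidence accumulates, fixed budgets, schedules and arbitrary mechanisms sustain loads of three different orders: $r\tau^2\ln(1/\tau)$, $r\tau$ and $r$. Each improvement comes from disclosing more. Pressure from participation can therefore reward a platform for weakening its privacy guarantee.

We have not determined the constants for the last two classes, or their exact dependence on $q$. Our proofs use fresh isotropic Gaussian records and do not cover regression. It would also be useful to know which smoother departure rules remove the incentive to disclose more.

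# Appendix

## A Proofs from Section 3

### A.1 The High-Dimensional Limit

**Proof of Lemma 1(a).** We show by induction that the empirical measure of the scores, normalized by $N_0$, converges weakly in probability to the deterministic measure described in Section 3.2. Suppose this holds at the start of round $t$, with limiting mass $n_t>0$.

The variables $\zeta_i=\langle z_i-\mu,\xi_t\rangle/\|\xi_t\|$ are independent standard Gaussians, independent of the past. By (1),
$$\Lambda_{i,t}=\frac{\sqrt{N_t}\,\|\xi_t\|}{(N_t-1)\gamma_t}(\zeta_i-\bar\zeta)+\tfrac12\|v_i\|^2=m_t\zeta_i+\tfrac12m_t^2+o_P(1).$$
Given the past, the error term has the same law for every $i$. It is therefore small for all but $o_P(N_0)$ users.

By the weak law of large numbers, the updated measure converges to the convolution of the previous limit with $\mathcal N(m_t^2/2,m_t^2)$. This limit has no atom at $\tau$ and has positive mass below $\tau$. Applying the law of large numbers to the departure and recruitment coins completes the step. ∎

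**Proof of Lemma 1(b).** Let $Y_t=\sum_ie^{-S_{i,t-1}/2}$, summed over the users of round $t$. Set $N_t=Y_t=0$ once the process has stopped. Given the past, (1) yields
$$\mathbb Ee^{-\Lambda_{i,t}/2}=\mathbb Ee^{-\|v_i\|^2/8}=\Big(1+\frac1{4(N_t-1)\gamma_t^2}\Big)^{-d/2}\le\rho_t\triangleq\Big(1+\frac d{4N_t\gamma^2}\Big)^{-1/2}.$$
By Markov's inequality, the expected number of unleaked users is at most $e^{\tau/2}\rho_tY_t\le2\rho_tY_t$. Hence, given the past,
$$\mathbb EY_{t+1}\le\rho_tY_t+rN_t,\qquad\mathbb E[N_{t+1}+Y_{t+1}]\le(1-q)N_t+7\rho_tY_t.\tag{6}$$

Let $E_t$ be the event that $N_s\le(n_s+2^{-s})N_0$ for all $s\le t$. By (a), $\Pr(E_t)\to1$ for each fixed $t$. Since $(n_s)$ is bounded, there is $\rho<1$ such that $\rho_t\le\rho$ on $E_t$, for all $t$ and all large $N_0$. The first inequality in (6) gives
$$\mathbb E[Y_{t+1}\mathbf 1_{E_{t+1}}]\le\rho\,\mathbb E[Y_t\mathbf 1_{E_t}]+r(n_t+2^{-t})N_0 .$$
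As $n_t\to0$, it follows that $\mathbb E[(N_T+Y_T)\mathbf 1_{E_T}]/N_0\to0$ when $T\to\infty$, uniformly in large $N_0$.

For large $N_0$, the condition $N_t\le\nu N_0/1000$ implies $\rho_t\le1/14$. While this condition holds, (6) shows that $N_t+Y_t$ contracts in expectation by the factor $\max(1-q,1/2)$. By optional stopping, the conditional probability that it fails at some time $t\ge T$ is at most $1000(N_T+Y_T)/(\nu N_0)$. If it never fails, the contraction forces the process to stop almost surely. Let $N_0\to\infty$ and then $T\to\infty$. ∎

**Proof of Lemma 1(c).** Take $T$ large and put $K=b_T/2$. With probability tending to $1$, round $T+1$ has at least $KN_0$ newcomers.

Call a user who joins after round $T$ *clean* as long as $\Lambda_{i,T+j}\le\tau/(j(j+1))$ in every round $T+j$ she has completed. These bounds sum to $\tau$, so a clean user is unleaked. Let $W_j$ count the clean users at the start of round $T+j$. Suppose that
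$$W_j\ge KN_0(1+r/2)^{j-1}.\tag{7}$$
By (1), given the past, $\mathbb E|\Lambda_{i,T+j}|=O\big(K^{-1/2}(1+r/2)^{-j/2}\big)$. Implied constants in this proof depend only on $\nu,r,\tau$.

Two applications of Markov's inequality show that a fraction at least $1-r/8$ of these users remains clean, except with probability $O\big(j^2K^{-1/2}(1+r/2)^{-j/2}\big)$. By Chebyshev's inequality, a fraction at least $0.9r$ of those recruits, except with probability $O(1/W_j)$. Since $(1-r/8)(1+0.9r)\ge1+r/2$, inequality (7) then holds for $j+1$.

The failure probabilities sum to $O(K^{-1/2})$. Let $N_0\to\infty$ and then $T\to\infty$. ∎

### A.2 Time-Varying Budgets

We treat schedules first, because the proof of Theorem 1 uses Lemma 4 below. The classical first-passage density of $X$ gives
$$F(u)=\int_u^\infty\frac{\tau}{\sqrt{2\pi v^3}}\exp\Big(\frac\tau2-\frac{\tau^2}{2v}-\frac v8\Big)dv.\tag{8}$$
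In particular, $F(2)\ge c\tau$. We also use the universal constant
$$c_0\triangleq\Pr(X(1)\le-1)\,\Pr\big(\max\nolimits_{[0,2]}X\le1\big)>0 .$$

**Lemma 2 (Takeoff).** *Suppose $\gamma_t=\gamma$ for $t>t_0$. Let $a>0$ and $\beta\in(0,1]$ satisfy $2\nu\le a\beta r$. Assume that $\tilde n_t\ge a+\beta\sum_{t_0\le s<t}b_s$ whenever $t\ge t_0$ and $u_t\le u_{t_0}+1$. Then $u_t\le u_{t_0}+1$ for all $t$, and $b_t\to\infty$.*

*Proof.* Suppose $u_t\le u_{t_0}+1$. Since $b_s=r\tilde n_s$, we get $\tilde n_j\ge a(1+\beta r)^{j-t_0}$ for $t_0\le j\le t$. Since $n_{j+1}\ge\tilde n_j$,
$$u_{t+1}-u_{t_0}\le\sum_{j=t_0}^t\frac{\nu}{\tilde n_j}\le\frac{2\nu}{a\beta r}\le1.$$
Induction on $t$ gives both claims. ∎

**Proof of Theorem 2(a).** Here $u_1=1$. While $u_t\le2$, an initial user is never leaked if her first step is at most $-1$ and her score then rises by at most $1$. This has probability at least $c_0$. A later user is never leaked with probability at least $F(2)$. Apply Lemma 2 with $t_0=1$, $a=c_0$ and $\beta=F(2)$, and then Lemma 1(c). ∎

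For the converse, a schedule can favor a given cohort by placing a weak release just after its arrival. The next lemma shows that it cannot favor all cohorts at once.

**Lemma 3 (Survival Summed over Cohorts).** *Let $0<m\le\tau$ and $t_0\ge1$. If $m_j\ge m$ for $t_0<j\le t$, then*
$$\sum_{s=t_0}^tG(s,t)\le\frac{1008\,\tau}{q\,m^2}.$$

*Proof.* List the marked rounds of $[t_0,t]$ backwards as $j_1>j_2>\cdots$, and put
$$R_k=\max_{l\le k}X(u_{j_l})-X(u_{j_k}).$$
The mark of round $s$ is independent of the event defining $G(s,t)$. Therefore
$$q\sum_sG(s,t)=\mathbb E\,\#\{k:R_k\le\tau\}.$$

Condition on the marks. Then $R_1=0$ and $R_{k+1}=(R_k+\Delta_k)_+$, where the $\Delta_k\sim\mathcal N(\sigma_k^2/2,\sigma_k^2)$ are independent and $\sigma_k\ge m$. Extend the sequence indefinitely with $\sigma_k=m$, which can only increase the count.

Set $V_k=e^{-R_k}$ and $V_k'=V_ke^{-\Delta_k}$. Then $\mathbb E[V_k'\mid V_k]=V_k$ and $V_{k+1}=\min(1,V'_k)$. Telescoping gives $\sum_k\mathbb E(V_k'-V_{k+1})\le1$.

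Let $f(v)=(v-1+2\tau)_+^2$ for $v\le1$, continued linearly with slope $4\tau$ for $v>1$. This function is convex and nondecreasing. For every $n$,
$$\sum_{k\le n}\mathbb E[f(V_k')-f(V_k)]=\mathbb Ef(V_{n+1})-f(1)+4\tau\sum_{k\le n}\mathbb E(V'_k-V_{k+1})\le4\tau.\tag{9}$$
The $k$-th term on the left is the expectation of
$$D_k=f(V_k')-f(V_k)-f'(V_k)(V_k'-V_k)\ge0.$$

Suppose $R_k\le\tau$, so that $V_k\ge\max(1-\tau,1/e)$. With conditional probability at least $1/7$ we have $\Delta_k\ge m$, and then $V_k'\le V_k-m/6$. Since $f''=2$ on $(V_k-m/6,V_k)$, this gives $D_k\ge m^2/36$. By (9), $\sum_k\Pr(R_k\le\tau)\le7\cdot36\cdot4\tau/m^2$. ∎

**Lemma 4 (Small Populations Collapse).** *Let $r\le q\tau/4032$ and $\delta=q\nu/(4032\,r\tau)$. Under any schedule, if $n_{t_0}\le\delta$ for some $t_0$, then $n_t\to0$.*

*Proof.* Put $m^2=\nu/(2\delta)=2016\,r\tau/q\le\tau^2$. Suppose $n_s\le2\delta$ for $t_0\le s\le t$. Then $m_s\ge m$ in this range, so Lemma 3 gives $r\sum_{s=t_0}^tG(s,t)\le1/2$. In (3), the cohorts $s<t_0$ contribute at most $n_{t_0}$, and the others satisfy $b_s\le rn_s$. Hence $n_{t+1}\le\delta+\frac12\cdot2\delta$.

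By induction, $n_t\le2\delta$ for all $t\ge t_0$, and so $u_t\to\infty$. Since $X$ drifts to $+\infty$, we have $G(s,t)\to0$ for each fixed $s$. Splitting (3) at any $t_1\ge t_0$ now gives $\limsup_t n_t\le\frac12\sup_{s\ge t_1}n_s$. Letting $t_1\to\infty$ shows that $\limsup_tn_t=0$. ∎

**Proof of Theorem 2(b).** If $\nu\ge4032\,r\tau/q$, then $n_1=1\le\delta$. Apply Lemma 4 and Lemma 1(b). ∎

### A.3 Fixed Budgets

We now prove Theorem 1. Write $L=\ln(1/\tau)$.

**Growth.** Let $A_t=\sum_{s<t}b_s$. By (4), $A_tF(u_t)\le\tilde n_t\le A_t$ and $u_{t+1}-u_t\le\nu/\tilde n_t$. Since $A_{t+1}=A_t+r\tilde n_t$,
$$\frac1{A_t}-\frac1{A_{t+1}}\ge\frac{r\,\tilde n_t}{(1+r)A_t^2}\ge\frac{r}{(1+r)\nu}F(u_t)^2(u_{t+1}-u_t).$$
We have $A_1=1$ and $u_1=\nu$, and $F$ is decreasing. With $u_\infty=\lim u_t$, summation gives
$$\nu\ge\frac r{1+r}\int_\nu^{u_\infty}F(u)^2du.\tag{10}$$

For $\tau^2L\le u\le1/L$, restrict the integral (8) to $[u,u\sqrt L]$. This gives $F(u)\ge(1-o(1))\tau\sqrt{2/(\pi u)}$, uniformly as $\tau\to0$. Hence
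$$\int_{\tau^2}^\infty F^2\ge(1-o(1))\frac4\pi\tau^2L.$$

Let $\nu\le(1-\varepsilon)\nu_c$, with $\tau$ and then $r$ small. Then $\nu\le\tau^2$, and (10) rules out $u_\infty=\infty$. Thus $b_t\ge rF(u_\infty)A_t$, so $A_t$ grows geometrically and $b_t\to\infty$. Lemma 1(c) applies.

**An upper barrier.** Dropping the drift of $X$ and using the reflection principle gives
$$F(u)\le\varphi(u)\triangleq\min\big(1,\tau\sqrt{2/(\pi u)}\big).$$
The function $\sqrt u\,\varphi(u)$ is nondecreasing, so $\int_0^u\varphi\le2u\varphi(u)$. Put
$$\kappa=\frac{\pi}{4(1+\varepsilon)\tau^2L},\qquad I(u)=\kappa\int_0^u\varphi^2 .$$
Direct integration gives $I(2)\to1/(1+\varepsilon)$ as $\tau\to0$. Fix $\theta>1$ with $\theta^3<1+\varepsilon$, and define on $[0,2]$
$$a(u)=\frac{\theta^2}{1-\theta^3I(u)},\qquad\bar n(u)=a(u)\varphi(u).$$
For small $\tau$, the function $a$ is positive and bounded by a constant $K$ depending only on $\varepsilon$. Differentiating shows that $a(u)=\theta^2+\theta\kappa\int_0^u\bar n^2$.

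We claim that, for small $\tau$,
$$\varphi(u)+\kappa\int_0^u\bar n(v)^2\varphi(u-v)\,dv\le\bar n(u)-\frac{\theta^2-\theta}2\varphi(u),\qquad0\le u\le2.\tag{11}$$
Let $\eta=1-\theta^{-2}$. For $v\le\eta u$ we have $\varphi(u-v)\le\theta\varphi(u)$. The first term and the integral over $[0,\eta u]$ therefore contribute at most
$$\theta\varphi(u)\Big(1+\kappa\int_0^u\bar n^2\Big)=\bar n(u)-(\theta^2-\theta)\varphi(u).$$
The remaining integral contributes at most
$$\kappa K^2\cdot\frac{2\tau^2}{\pi\eta u}\cdot2u\varphi(u)\le\frac{K^2}{\eta L}\varphi(u).$$
This proves (11) once $L$ is large.

**Collapse.** Fix such a $\tau$, small enough also that $qL/4032>K$. Let $\nu\ge(1+\varepsilon)\nu_c$, so that $r/\nu\le\kappa$. By Lemma 4 and Lemma 1(b), it suffices to find $t$ with $n_t\le\delta$. Suppose there is none. Then for all $t$,
$$n_t>\delta\ge\frac{q\tau L}{4032}>K\tau,\qquad m_t^2<\frac{4032\,r\tau}{q}.\tag{12}$$
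In particular, the mesh of the clock tends to $0$ with $r$, uniformly in $\nu$.

It follows that $G(s,t)\le F(u_t-u_s)+o(1)$, uniformly as $r\to0$. To see this, put $u=u_t-u_s$, let $H$ be the hitting time of $\tau$, and fix $h>0$. The density of $H$ is bounded, so $\Pr(u-h<H\le u)=O_\tau(h)$. Almost surely, $X$ exceeds $\tau$ throughout some interval inside $[H,H+h]$. On the event $H\le u-h$, the probability that this interval contains no marked clock time tends to $0$ with the mesh. Letting $h\to0$ gives the bound.

We also have $b_s\le rn_s\le\kappa n_s^2(u_s-u_{s-1})$. We show by induction that $n_{t+1}\le\bar n(u_t)$ while $u_t\le2$. This holds for $t=0$. If it holds at all earlier times, (3) gives
$$n_{t+1}\le\varphi(u_t)+\kappa\sum_{s=1}^t\bar n(u_{s-1})^2\,\varphi(u_t-u_s)\,(u_s-u_{s-1})+o(1).$$
By uniform continuity, the right side differs from the left side of (11) at $u_t$ by $o(1)$, uniformly in $t$ and $\nu$. The slack in (11) is at least $(\theta^2-\theta)\varphi(2)/2$, so the induction closes for small $r$.

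Thus $n_{t+1}\le K$ while $u_t\le2$, and each clock step is then at least $\nu/K$. Some $u_t$ therefore lies in $[1,2]$. At that time $n_{t+1}\le K\varphi(1)\le K\tau$, which contradicts (12). ∎

## B Proofs from Section 4

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. In Lemmas 5 and 6 we condition on the past, drop the index $t$, and put
$$h_i^2=\mathbb E_Z\,H^2\big(\mathcal M(Z),\mathcal M(Z\setminus\{z_i\})\big).$$

### B.1 The Cost of an Accurate Release

**Lemma 5.** *There is a universal $c_1>0$ such that, if $N\ge2$, $\gamma\le1/2$ and (5) holds, then $\sum_ih_i^2\ge c_1\min(N,d/\gamma^2)$.*

*Proof.* Let $g_i=z_i-\mu$ and $w=o-\bar z$, and let $\bar z_{-i}$ be the mean of the other records. Consider
$$\Gamma_i=\langle o-\bar z_{-i},g_i\rangle=\langle w,g_i\rangle+\frac{\langle z_i-\bar z,g_i\rangle}{N-1}.$$
Let $P$ be the joint law of the data and the output. By Cauchy–Schwarz and (5),
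$$\sum_i\mathbb E_P\Gamma_i=N\,\mathbb E\langle w,\bar z-\mu\rangle+d\ge(1-\gamma)d\ge d/2.\tag{13}$$

Let $Q_i$ be the joint law when the output is computed without $z_i$, so that $H(P,Q_i)=h_i$. Let $P_i$ be obtained from $P$ by replacing $z_i$ with an independent copy after the output is drawn. Under both $P_i$ and $Q_i$, the record $z_i$ is independent of everything else. Data processing gives $H(P_i,Q_i)\le h_i$, and hence $H(P,P_i)\le2h_i$. Since $\mathbb E_{P_i}\Gamma_i=0$, Cauchy–Schwarz yields
$$\mathbb E_P\Gamma_i\le2h_i\sqrt{2\,\mathbb E_P\Gamma_i^2+2\,\mathbb E_{P_i}\Gamma_i^2}.\tag{14}$$

The expected squared operator norm of an $N\times d$ standard Gaussian matrix is at most $(\sqrt N+\sqrt d)^2+1\le3(N+d)$. Also, $\mathbb E\langle z_i-\bar z,g_i\rangle^2\le3d^2$. Because (5) holds conditionally on $Z$,
$$\sum_i\mathbb E_P\Gamma_i^2\le\frac{6\gamma^2d(N+d)}N+\frac{24d^2}N .$$
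By independence,
$$\sum_i\mathbb E_{P_i}\Gamma_i^2=\sum_i\mathbb E_P\|o-\bar z_{-i}\|^2\le2\gamma^2d+\frac{4d}N .$$
Sum (14) over $i$, apply Cauchy–Schwarz, and compare with (13). We obtain $d^2\le C(\gamma^2d+d^2/N)\sum_ih_i^2$, which is the claim. ∎

### B.2 What One User Can Supply

Define the potential of a score $S\in(-\infty,\infty]$ by
$$\psi(S)=64\ln(1+e^{-S})+\frac2q+2\cdot\mathbf 1\{S>\tau\}.$$
A user who has left has potential $0$.

**Lemma 6.** *A user who starts a round with score $S$ has expected potential at most $\psi(S)-h_i^2$ after it.*

*Proof.* If she ends the round leaked, the last two terms of $\psi$ contribute $(1-q)(2/q+2)\le2/q$ in expectation. Otherwise they contribute $2/q$.

For the first term, condition on $Z$. Let $p$ and $p'$ be the output densities with and without her record, and put $\omega=1/(1+e^S)$ and $p_\omega=(1-\omega)p+\omega p'$. Then
$$\mathbb E\ln(1+e^{-S-\Lambda_i})-\ln(1+e^{-S})=-\mathrm{KL}(p\,\|\,p_\omega)\le-H^2(p,p_\omega)\le-\frac{\omega^2}4H^2(p,p').$$
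The last step uses
$$|\sqrt p-\sqrt{p_\omega}|=\frac{\omega|p-p'|}{\sqrt p+\sqrt{p_\omega}}\ge\frac\omega2\,|\sqrt p-\sqrt{p'}|.$$

If $S\le\tau\le1$, then $\omega\ge1/4$, and the first term of $\psi$ drops by at least $h_i^2$ in expectation. If $S>\tau$, that term does not increase in expectation, and the indicator term pays $2\ge h_i^2$. ∎

**Proof of Theorem 3.** We may assume $r\le c_1q/94$, since otherwise the bound is trivial for large $C$. Let $\Psi_t$ be the total potential at the start of round $t$. We have $\psi(0)\le47/q$ and $\Psi_t\ge2N_t/q$. For $N_t\ge2$, Lemmas 5 and 6 give
$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t+\frac{47r}qN_t-c_1\min(N_t,d/\gamma^2).$$

Put $\bar N=c_1qd/(94r\gamma^2)$. While $2\le N_t\le\bar N$, the drift is at most $-\frac{c_1}2\min(N_t,d/\gamma^2)\le-c_1$. Since $\Psi_t\ge0$, the population leaves this range almost surely. By optional stopping, it leaves through the top with probability at most
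$$\frac{\Psi_1}{2\bar N/q}\le\frac{47N_0}{2\bar N}\le C\,\frac rq\cdot\frac{\gamma^2N_0}d .$$
Otherwise the process stops. ∎

### B.3 Welcome Releases

**Proof of Theorem 4.** The welcome release does not depend on the records of older users. For a newcomer it adds a second term of the form (1), with $\mathbb E\|v_i\|^2=B_t/(B_t-1)\to1$. The two noise vectors are independent, so their directions become orthogonal as $d\to\infty$.

The proof of Lemma 1(a) therefore applies with one change: the score of a welcomed cohort includes an extra independent $\mathcal N(1/2,1)$ term. Lemma 2 uses only (2), $b_t=r\tilde n_t$ and $n_{t+1}\ge\tilde n_t$, and all three still hold.

First consider the limiting recursion with a welcome release in every round. Here $u_1=\nu\le1$. While $u_t\le2$, a user is never leaked if her extra term is at most $-1$ and the rest of her score stays at most $1$. This has probability at least $c_0$. If $2\nu\le c_0^2r$, Lemma 2 with $t_0=1$ and $a=\beta=c_0$ gives $u_t\le2$ for all $t$, and $b_t\to\infty$.

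Choose $T$ with $b_T\ge\max\big(1,\,2\nu/(rF(2)^2)\big)$, and end the welcome releases after round $T$. The earlier rounds are unchanged, and $u_{T+1}-u_T\le\nu/b_T\le1$. For $t>T$ with $u_t\le u_{T+1}+1$, the cohorts $s\ge T$ give
$$\tilde n_t\ge F(2)\Big(b_T+\sum_{T<s<t}b_s\Big).$$
Lemma 2 with $t_0=T+1$, $a=F(2)b_T$ and $\beta=F(2)$ shows that $b_t\to\infty$ and that $\nu\sum_t1/n_t=u_\infty\le4$.

After round $T$ the policy is the fixed budget, so the proof of Lemma 1(c) applies unchanged. ∎
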